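\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\def\bbR{{\mathbb R}}
\def\bbZ{{\mathbb Z}}
\def\bbE{{\mathbb E}}
\def\tr{{\rm Tr}\,}
\def\var{{\rm Var}\,}
\def\cov{{\rm Cov}}
\def\dist{{\rm dist}}
\def\H{{\cal H}}
\def\B{{\cal B}}
\def\G{{\cal G}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}.}
\newcommand{\done}{\hfill$\Box$\medskip}
\allowdisplaybreaks

\begin{document}
\title{Universal Fluctuations of the Spacing Distribution of Wigner Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Functional Central Limit Theorem for the empirical distribution
function of the eigenvalue spacings of a real symmetric or complex Hermitian
$N\times N$ Wigner matrix. The entries are assumed to have finite moments of
all orders and, in the complex case, i.i.d.\ real and imaginary parts. No
smoothness is assumed, so random sign matrices are included. All $N-1$
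spacings may be counted, the convergence is uniform on the whole half-line,
and the limiting Gaussian process depends only on the symmetry class. In
particular, $\sqrt N$ times the Kolmogorov distance to the Gaudin--Mehta law
has a universal non-trivial limit distribution. The results are stated in the
first section. The second section treats the Gaussian ensembles, and the third
the matrices with a large Gaussian component. In the fourth section we prove a
comparison theorem, which reduces the share of this component in the variance
to $N^{-2+\epsilon}$ with no loss in the order of the estimates. In the last
section the remaining component is removed by showing that the eigenvectors
have no lattice structure.
\end{abstract}

\section{Definitions and Main Results}

Let $\H$ be the space of $N\times N$ real symmetric ($\beta=1$) or complex
Hermitian ($\beta=2$) matrices, with the real scalar product $\tr AB$. Denote
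by ${\bf e}_a$ the coordinate vectors. An orthonormal basis $\{E_e\}$ of $\H$
is formed by the matrices ${\bf e}_a{\bf e}_a^*$, the matrices
$({\bf e}_a{\bf e}_b^*+{\bf e}_b{\bf e}_a^*)/\sqrt2$ and, if $\beta=2$, the
matrices $i({\bf e}_a{\bf e}_b^*-{\bf e}_b{\bf e}_a^*)/\sqrt2$, where $a<b$.

\hd{Definition 1} A Wigner matrix is a random matrix
\[
H=\sqrt{\frac{2}{\beta N}}\sum_e\xi_eE_e,
\]
where the $\xi_e$ are independent centered real random variables. The
off-diagonal ones have a common law $\mu$ of variance one. The diagonal ones
have a common law of any variance, possibly zero. Both laws may depend on $N$,
but each of their moments is bounded uniformly in $N$.
\medskip

When all $\xi_e$ are standard normal we write $G$ for $H$. This is the G.O.E.\
or the G.U.E. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of a
matrix from $\H$. Let $\rho(\lambda)=\frac1{2\pi}\sqrt{(4-\lambda^2)_+}$ and
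define $\gamma_i$ by $\int_{-2}^{\gamma_i}\rho=(i-\frac12)/N$. The normalized
spacings are
\[
g_i=N\rho(\gamma_i)(\lambda_{i+1}-\lambda_i),\qquad 1\le i\le N-1 .
\]

Their limiting behavior is described by the sine random point field on $\bbR$.
Put $S(x,y)=\frac{\sin\pi(x-y)}{\pi(x-y)}$. The $k$-point correlation function
$R_k$ of the field is, for $\beta=2$ and $\beta=1$ respectively,
\begin{equation}\label{cor}
\det\bigl(S(x_i,x_j)\bigr)_{i,j\le k}\qquad\text{and}\qquad
{\rm Pf}\bigl({\bf S}(x_i,x_j)\bigr)_{i,j\le k},
\end{equation}
where
\[
{\bf S}(x,y)=\begin{pmatrix}\partial_yS(x,y)&S(x,y)\\
-S(y,x)&\int_y^xS(z,y)\,dz-\frac12{\rm sgn}(x-y)\end{pmatrix}.
\]
For an interval $J\subset[0,\infty)$ and $j\in\bbZ$, let $Y_j(J)$ be the number
of particles in $[j,j+1)$ whose distance to the next particle on the right
belongs to $J$. Then $F(J)=\bbE Y_0(J)$ is the Gaudin--Mehta law. We write
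$F(s)$ for $F([0,s])$, and do the same for other functions of intervals. The
function $F$ is strictly increasing, has a bounded density, and satisfies
\begin{equation}\label{tail}
F(s)\le Cs^2,\qquad 1-F(s)\le Ce^{-cs^2}
\end{equation}
(see [Me], and [VV] for the probability of a large gap).

\hd{Definition 2} We denote by $\zeta_\beta(s)$, $0\le s\le\infty$, the centered
Gaussian process with $\zeta_\beta(\infty)=0$ and
\begin{equation}\label{cov}
\bbE\,\zeta_\beta(s)\zeta_\beta(s')=\sum_{j\in\bbZ}\cov\bigl(Y_0(s),Y_j(s')\bigr),
\qquad s,s'<\infty .
\end{equation}
The series converges by Lemma 3 below.
\medskip

Let $I\subset\{1,\dots,N-1\}$ be an interval of $n$ indices, where $n/N$ stays
bounded away from zero. The choice $I=\{1,\dots,N-1\}$ is allowed. Put
\[
\eta(J)=\#\{i\in I:\ g_i\in J\},\qquad Z(J)=\frac{\eta(J)-nF(J)}{\sqrt n}.
\]

\hd{Theorem 1} {\it For every Wigner matrix in the sense of Definition 1, the
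process $Z(s)$ converges in law to $\zeta_\beta(s)$, uniformly on
$0\le s\le\infty$. The process $\zeta_\beta$ has continuous paths, and
$\var\zeta_\beta(s)>0$ for all sufficiently small $s>0$.}
\medskip

By this we mean weak convergence in the Skorokhod space over the compact
interval $[0,\infty]$. Since the limit is continuous, measurable functionals
that are continuous in the supremum norm converge as well.

\hd{Corollary 1} {\it Let $F_N$ be the empirical distribution function of all
the spacings $g_1,\dots,g_{N-1}$ of such a matrix. Then
\[
\sqrt N\,\sup_{s\ge0}|F_N(s)-F(s)|\ \overset{w}{\longrightarrow}\
\sup_{s\ge0}|\zeta_\beta(s)| .
\]}

Thus a Kolmogorov--Smirnov test of the spacings of a single matrix against the
Gaudin--Mehta law has the same asymptotic null distribution for all Wigner
matrices of a given symmetry class.

\hd{Remark 1} For the classical compact groups Katz and Sarnak [KS] bounded the
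Kolmogorov distance by $N^{-1/6+\epsilon}$. Soshnikov [So1] improved this to
$N^{-1/2+\epsilon}$ for the unitary group and proved a Functional Central Limit
Theorem with the limit $\zeta_2$. In [So2], \S4, he extended the limit theorem
to a class of determinantal random point fields. Theorem 1 shows that his
process is subject to the universality principle discussed in \S2.3 of the same
survey. For invariant ensembles on the line, convergence of the empirical
distribution was studied in [Sch] and [SV], the latter with the rate
$N^{-1/4+\epsilon}$ in the bulk for $\beta=2$. Numerical evidence for the rate
$N^{-1/2}$ was given in [KrS].

\hd{Remark 2} For Wigner matrices, universality of the law of the spacings was
established in [Jo], [EPRSY], [TV], [ESY] and [EY]. See [CES] for statements
about a single matrix. The quantitative results closest to ours are due to
Bourgade and Zhang. Bourgade [Bo] found the sharp rate of relaxation of a bulk
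spacing under Dyson Brownian motion. By the reverse heat flow of [EPRSY] his
estimate applies to matrices whose entries have a smooth density. Zhang [Zh]
compared the law of one bulk spacing with its Gaussian counterpart up to
$N^{-1/2+\epsilon}$ in the Kolmogorov distance, for entries supported on
sufficiently many points.
\medskip

In the absence of smoothness there are two difficulties. First, the $p$-th
moment of $Z$ involves the joint laws of $p$ spacings, which have to be known
on average up to $o(N^{-p/2})$. Second, a change of one matrix entry moves a
spacing by about $N^{-1/2}$, whereas the threshold $s$ has to be resolved up to
$o(N^{-1/2})$. This is the scale at which the comparison by moment matching in
[Zh] stops. We deal with the second difficulty in \S5. The first is resolved by
a comparison theorem that is not specific to spacings. For a random matrix $M$
put
\[
M_t=e^{-t/2}M+(1-e^{-t})^{1/2}G,
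\]
with $G$ independent of $M$.

\hd{Definition 3} A function $\Psi=\Psi_N$ on $\H$ is a statistic of bounded
order if, for some fixed $C$, it is a sum of at most $N^C$ Borel functions,
each bounded by $N^C$ and depending on at most $C$ of the ordered eigenvalues.
A deterministic matrix $A=A_N\in\H$ is $a$-sparse if it has $O(1)$ non-zero
entries and these are $O(N^{-a})$.

\hd{Theorem 2} {\it Let $0<\delta,\epsilon<1$ and $a=\min(\delta,\epsilon)/10$.
Let $\Psi$ be a statistic of bounded order and let $D=D_N\ge N^{-C}$. Suppose
that for $t=N^{-\delta}$
\begin{equation}\label{hyp}
\bbE\Psi(H_t+A)=O(D)
\end{equation}
for every Wigner matrix $H$ and every $a$-sparse $A$. Then the same is true for
$t=N^{-2+\epsilon}$.}
\medskip

We close this section with some general estimates. We write $\|X\|_p$ for the
$L^p$-norm of a random variable. An event has overwhelming probability if its
complement has probability $O(N^{-L})$ for every $L$. We write $X\prec Y$ or
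$X=O_\prec(Y)$ if, for each $\epsilon>0$, the inequality $|X|\le N^\epsilon Y$
holds with overwhelming probability, uniformly in the parameters. If
$Y\ge N^{-C}$ is deterministic and each moment of $X$ is polynomially bounded,
this is equivalent to $\|X\|_p\prec Y$ for all $p$. Such estimates may
therefore be integrated over a parameter. Put
\[
\hat\imath=\min(i,N+1-i),\qquad d_i=N^{-2/3}\,\hat\imath^{\,-1/3}
\asymp\frac1{N\rho(\gamma_i)} .
\]

\hd{Definition 4} A random vector $(x_i)$ is rigid if $|x_i-\gamma_i|\prec d_i$
for all $i$. A random matrix is regular if its spectrum is rigid and all
coordinates of all its unit eigenvectors are $O_\prec(N^{-1/2})$.
\medskip

We use the theorem of Erd\H os, Yau and Yin [EYY] that {\it Wigner matrices are
regular}. Under our moment assumptions it is proved in [EKYY]. The
normalization of the variances required there is achieved by multiplying $H$
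by a factor $1+O(1/N)$.

\hd{Lemma 1} {\it Let $M$ be regular, with eigenvalues $\lambda_j$ and
orthonormal eigenvectors $u_j$. Let $W\in\H$, possibly depending on $M$,
satisfy $\max_{j,k}|\langle u_j,Wu_k\rangle|\prec\omega/N$, where
$\omega\le N^{-a}$ and $a>0$ is fixed. Then $M+W$ is regular and
$|\lambda_i(M+W)-\lambda_i|\prec\omega/N$. If $N^a\omega\le d\le1$, then
\begin{equation}\label{lin}
\lambda_i(M+W)=\lambda_i+\langle u_i,Wu_i\rangle+O_\prec\bigl(\omega^2/(Nd)\bigr)
\end{equation}
whenever $\lambda_i$ is at distance at least $d/N$ from the other $\lambda_j$.}

\hd{Proof} By rigidity every interval of length $1/N$ contains $O_\prec(1)$
eigenvalues. Hence
\begin{equation}\label{sum}
\sum_j|\lambda_j-z|^{-1}\prec N+\dist(z,{\rm spec}\,M)^{-1}.
\end{equation}
Let $0<\epsilon<a/2$, and let the distance in \eqref{sum} be at least
$N^\epsilon\omega/N$. Then the Hilbert--Schmidt norm of
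$|M-z|^{-1/2}W|M-z|^{-1/2}$ is less than $1/2$ with overwhelming probability.
So $M+\theta W-z$ is invertible for $0\le\theta\le1$, and for every vector $v$
\begin{equation}\label{bs}
|\langle v,(M+W-z)^{-1}v\rangle|\le2\langle v,|M-z|^{-1}v\rangle .
\end{equation}
Real points $z$ of this kind exist on both sides of $\lambda_i$ within the
distance $N^{2\epsilon}\omega/N$, and no eigenvalue crosses them as $\theta$
varies. This proves the bound on the eigenvalues. Taking $v={\bf e}_a$ and
${\rm Im}\,z=1/N$ in \eqref{bs} gives the bound on the eigenvectors. Finally,
apply \eqref{bs} to the compressions of $M$ and $W$ to $u_i^\perp$, with
$z=\lambda_i(M+W)$ and $v$ the projection of $Wu_i$. The Schur complement
formula then gives \eqref{lin}.\done

The paper is arranged in the order of decreasing Gaussian component. We treat
$G$ in \S2, and $H_t+A$ with $t=N^{-\delta}$ in \S3. Theorem 2, proved in \S4,
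brings us to $t=N^{-2+\epsilon}$. In \S5 we pass to $t=0$ and complete the
proof of Theorem 1.

\section{Spacings in the Gaussian Ensembles}

\hd{Theorem 3} {\it For the matrix $G$ the joint moments of
$Z(s_1),\dots,Z(s_k)$ converge to those of
$\zeta_\beta(s_1),\dots,\zeta_\beta(s_k)$. There is $c>0$ such that, for every
$p$ and all intervals $J\subset[0,\infty)$,
\begin{equation}\label{mom}
\|Z(J)\|_p\le C_p\bigl(F(J)^c+N^{-c}\bigr).
\end{equation}}

We use the method of cumulants, as in [CL], [So1], [So2]. Unfold the spectrum
by the map $x=N\int_{-2}^\lambda\rho$. Let $\Lambda\subset(0,N)$ be an interval
on which $\min(x,N-x)\asymp m$, where $m\ge N^{2/5}$. For $\beta=2$ and
$m\asymp N$ the estimate $r=O(1/m)$ in the next lemma can be found in [SV].

\hd{Lemma 2} {\it On $\Lambda$ the correlation functions of the unfolded
eigenvalues of $G$ are given by \eqref{cor} with $S$ replaced by $S+r$, where
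\[
\partial_x^j\partial_y^kr(x,y)=O(1/m)\quad(j,k\in\{0,1\}),\qquad
\int_y^xr(z,y)\,dz=O(1/m).
\]}

\hd{Proof} Let $\varphi_k$ be the orthonormal Hermite functions,
$\psi_k(\lambda)=(N/2)^{1/4}\varphi_k(\lambda\sqrt{N/2})$, and $\psi=\psi_N$.
Then $\psi_{N-1}=\psi'/N+\lambda\psi/2$. Before unfolding, \eqref{cor} holds
with the kernel ([Me], Chapters 6 and 7)
\begin{equation}\label{ker}
\frac{\psi(\lambda)\psi'(\lambda')-\psi'(\lambda)\psi(\lambda')}{N(\lambda-\lambda')}
-\frac{\psi(\lambda)\psi(\lambda')}2+(2-\beta)\psi_{N-1}(\lambda)q(\lambda'),
\end{equation}
where
\[
q(\lambda)=\frac N4\int{\rm sgn}(\lambda-\nu)\psi(\nu)\,d\nu
+\frac{1_{\{N\text{ odd}\}}}{\int\psi_{N-1}} .
\]
The unfolded kernel is \eqref{ker} divided by $N\rho(\lambda)$.

Call a function on $\Lambda$ or $\Lambda^2$ an amplitude if its derivatives of
order $k\ge0$ are $O(m^{-k})$. Only boundedly many $k$ will be used. The
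Plancherel--Rotach asymptotics in the Liouville--Green form ([Ol], Chapters 10
and 11, or [DKMVZ]) state that
\[
(\pi\rho(\lambda))^{1/2}\psi(\lambda)={\rm Re}\bigl(a(x)e^{i\pi x}\bigr),
\qquad|a|^2=\pi^{-1}+O(1/m),
\]
where $a$ is an amplitude. On $\Lambda$ we have $\rho\asymp\kappa^{1/2}$ with
$\kappa=(m/N)^{2/3}$.

After unfolding, the first term of \eqref{ker} becomes
\[
\frac1{x-y}\sum_{\pm,\pm}a_{\pm\pm}(x,y)e^{i\pi(\pm x\pm y)}
\]
with amplitudes $a_{\pm\pm}$. On the diagonal $a_{++}=a_{--}=0$ and
$a_{+-}=-a_{-+}=\frac1{2\pi i}+O(1/m)$. Subtracting the values at $(y,y)$, we
write this term as
\[
(1+b(y))S(x,y)+\frac1m\sum_{\pm,\pm}\tilde a_{\pm\pm}(x,y)e^{i\pi(\pm x\pm y)},
\]
where $b,b'=O(1/m)$ and the $\tilde a_{\pm\pm}$ are amplitudes. The second term
of \eqref{ker} has the form of the last sum.

For the third term we first check that $q(0)=O(1)$. If $N$ is even, $q(0)=0$.
If $N$ is odd, integrate the recurrence
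$\varphi_k'=\sqrt{k/2}\,\varphi_{k-1}-\sqrt{(k+1)/2}\,\varphi_{k+1}$ over
$\bbR$ and over $\bbR_+$. By induction $\int\psi_{N-1}\asymp N^{-1/2}$ and
\[
\frac N2\int_0^\infty\psi_N\int_\bbR\psi_{N-1}
=\sqrt2\sum_{j=0}^{(N-1)/2}\binom{-1/2}{j}=1+O(N^{-1/2}),
\]
so again $q(0)=O(1)$. Since $q'=N\psi/2$, integration by parts gives
$q=O(\kappa^{-3/4})$ on $\Lambda$. Hence the third term becomes
$m^{-1}{\rm Re}(\tilde a(x)e^{i\pi x})\tilde q(y)$, where $\tilde a$ is an
amplitude and $\tilde q,\tilde q'=O(1)$.

The bounds on the derivatives of $r$ follow. The bound on its integral follows
by one integration by parts.\done

Let $Y_j$ now refer to the unfolded eigenvalues. We consider intervals $J$
whose finite endpoints do not exceed $s$, where $s\ge1$. Then $Y_j(J)$ depends
only on the particles in the window $[j,j+s+1]$, which we assume to lie in
$\Lambda$. Different intervals may be used for different factors below. We
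denote by $B(s)$ any quantity that is at most $C_\epsilon e^{\epsilon s^2}$ for
every $\epsilon>0$.

\hd{Lemma 3} {\it Fix $k$. A joint moment of $k$ of the variables $Y_j$ differs
from its value for the sine field by at most $B(s)/m$. Their joint cumulants
satisfy
\[
|\cov(Y_i,Y_j)|\le\frac{B(s)}{(1+|i-j|)^2},\qquad
\sum_{j_2,\dots,j_k}|{\rm Cum}(Y_{j_1},\dots,Y_{j_k})|\le B(s)\log^{k-1}N .
\]
The bound on the covariance holds for the sine field as well.}

\hd{Proof} Let $\Lambda_1,\Lambda_2,\dots$ be the connected components of the
union of the $k$ windows. If $Y$ is a product of some of our variables, then by
inclusion-exclusion
\begin{equation}\label{ie}
\bbE Y=\sum_{l\ge0}\frac1{l!}\int_{(\cup\Lambda_a)^l}Y^{(l)}R_l\,dx,\qquad
Y^{(l)}(x)=\sum_{T\subset\{1,\dots,l\}}(-1)^{l-|T|}Y(x_T).
\end{equation}
Here $|Y^{(l)}|\le2^l(1+l)^k$.

Multiply the part of the kernel that connects $\Lambda_a$ and $\Lambda_b$,
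$a\ne b$, by a complex number $z_{ab}=z_{ba}$ with
$|z_{ab}|\le2+2\dist(\Lambda_a,\Lambda_b)$. By Lemma 2 the entries of the
kernel and their derivatives in the first variable are $O(1/(1+|x-y|))$, apart
from the jump of ${\rm sgn}$. So they stay bounded after the multiplication.

Order the points. From each row of the matrix in \eqref{cor} subtract the
corresponding row of the preceding point in the same component, if there is
one. The new row has norm at most $C(1+\sqrt l\,(x_i-x_{i-1}))$, because the
jump affects only two of its entries. Hadamard's inequality gives
\[
|R_l|\le C^le^{Cs\sqrt l}\le C_\epsilon^l\,e^{\epsilon s^2}.
\]
Therefore \eqref{ie} defines moments, and hence a cumulant, that are analytic
in $z$ and bounded by $B(s)$ in this polydisc.

If all $z_{ab}$ across some bipartition of the components vanish, the moments
factorize and the cumulant is zero. Thus each monomial in its Taylor series
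corresponds to a connected graph on the components. By Cauchy's estimates the
value of the cumulant at $z_{ab}\equiv1$ is at most
\[
B(s)\sum_{\text{spanning trees}}\ \prod_{\text{edges }ab}
\bigl(1+\dist(\Lambda_a,\Lambda_b)\bigr)^{-1}.
\]
Summation over $j_2,\dots,j_k$ gives the second inequality. For two components
the cumulant is even in $z_{12}$, which gives the first.

For the statement on moments, use the kernel $S+zr$ with $|z|\le m$. The series
\eqref{ie} is again bounded by $B(s)$, and the Schwarz lemma applies.\done

\hd{Proof of Theorem 3} By \eqref{tail} there is an integer
$s_N=O(\sqrt{\log N})$ with $1-F(s_N)\le1/N$. Put
$X_\Lambda(J)=\sum_j(Y_j(J)-F(J))$, where $j$ runs over an interval of integers
whose windows lie in $\Lambda$.

First let $J\subset[s-1,s]$ or $J=(s,\infty)$, where $s\le s_N$. Then
$B(s)=N^{o(1)}$, and $B(s)\le CF(J)^{-1/8}$ by \eqref{tail}. The number of
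particles in a unit interval has bounded moments, so
$\bbE Y_j^2\le C(\bbE Y_j)^{1/2}$. Combining this with Lemma 3 we get
\[
\var X_\Lambda(J)\le mB(s)\bigl(F(J)+1/m\bigr)^{1/4}.
\]
The mean of $X_\Lambda(J)$ is at most $N^{o(1)}$ in modulus, and its higher
cumulants are at most $mN^{o(1)}$. Hence
\begin{equation}\label{block}
\|X_\Lambda(J)\|_p\le C_p\sqrt m\,\bigl(F(J)^c+N^{-c}\bigr).
\end{equation}
By monotonicity this extends to subintervals of $(s_N,\infty)$. An arbitrary
interval is a union of at most $s_N+1$ intervals of these types. Summing with
the help of \eqref{tail}, we get \eqref{block} for all $J$, with a smaller $c$.

Now consider a block of indices with $\hat\imath\asymp m$. By rigidity, $g_i$
differs from the corresponding spacing of the unfolded eigenvalues by
$O_\prec(1/m)$. By \eqref{block}, at most $O_\prec(\sqrt mN^{-c'})$ of these
spacings are that close to an endpoint of $J$. Selecting the particles by index
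instead of by position changes a count by $O_\prec(1)$. So \eqref{block}, with
a smaller $c$, also holds for the sum of $1_{\{g_i\in J\}}-F(J)$ over the
block. We sum over dyadic $m$ and bound the contribution of the indices
$\hat\imath\le2N^{2/5}$ trivially. This proves \eqref{mom}.

The same sum shows that the indices $\hat\imath\le\theta N$ contribute
$O(\sqrt\theta)+o(1)$ to $\|Z(s)\|_p$. To the remaining indices we apply Lemma
3 with $m=N$. After normalization, the cumulants of order $k\ne2$ tend to zero.
The covariance per index tends to \eqref{cov} by dominated convergence. It
remains to let $\theta\to0$.\done

\hd{Remark 3} Let us check that $\var\zeta_\beta(s)>0$ for small $s$. For
$Y=Y_j(s)$ the function $Y^{(l)}$ vanishes unless two of its arguments are
within the distance $s$. By dominated convergence, the proof of Lemma 3 gives
$|\cov(Y_0,Y_j)|\le o(1)/j^2$ for $|j|\ge3$, as $s\to0$. Also
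$\var Y_0\ge F-F^2$ and $\cov(Y_0,Y_j)\ge-F^2$, where $F=F(s)$. We use the last
bound for $|j|\le1/(4F)$ and the first for the other $j$. This gives
$\var\zeta_\beta(s)\ge(\frac12-o(1))F(s)$.

\hd{Remark 4} In any ensemble that satisfies \eqref{mom} we have,
simultaneously for all intervals $J$ of length at most $N^{-1/4}$,
\begin{equation}\label{win}
\eta(J)\prec NF(J)+N^{1/2-c_1},\qquad c_1=\min(c/4,1/10).
\end{equation}
To see this, enlarge $J$ to an interval with endpoints among the points
$F^{-1}(j/N)$ and take a union bound.

\section{Relaxation of Spacings under Dyson Brownian Motion}

\hd{Theorem 4} {\it There are absolute constants $\delta,c>0$ with the
following property. If a random matrix $M\in\H$ has a rigid spectrum and
$t=N^{-\delta}$, then the spectra of $M_t$ and $G$ can be coupled so that
\[
\max_{1\le i<N}|g_i(M_t)-g_i(G)|\prec N^{-1/2-c}.
\]}

For a Wigner matrix $M$ and indices in the bulk, a stronger bound is proved in
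[Bo]. We need perturbed initial data and all indices, but less precision, and
we give a direct proof. The coupling and the use of energy estimates come from
[BEYY], and the interpolation of initial data from [LSY].

The spectrum of $M_t$ has the law of the solution $x(t)$ of
\begin{equation}\label{dbm}
dx_i=\sqrt{\frac2{\beta N}}\,dB_i+b_i(x)\,dt,\qquad
b_i(x)=\frac1N\sum_{j\ne i}\frac1{x_i-x_j}-\frac{x_i}2,
\end{equation}
started from the spectrum of $M$. For distinct initial points there is a unique
strong solution, and it has no collisions ([AGZ], \S4.3). The derivative of
$x(t)$ with respect to $x(s)$ is $e^{-(t-s)/2}U(s,t)$, where $U(s,t)$ is the
propagator of the equation
\[
\frac{du}{dt}=\B u,\qquad(\B u)_i=\sum_{j\ne i}c_{ij}(u_j-u_i),\qquad
c_{ij}=\frac1{N(x_i-x_j)^2}.
\]
For vectors we write $|u|_\infty=\max|u_i|$ and $|u|^2=N^{-1}\sum u_i^2$. The
matrix $U(s,t)$ is a contraction in both norms, and
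\begin{equation}\label{en}
-\frac d{dt}|u|^2={\cal E}(u):=\frac1{N^2}\sum_{i\ne j}
\frac{(u_i-u_j)^2}{(x_i-x_j)^2}.
\end{equation}

In the next two lemmas all times belong to $[0,1]$. We assume that $x(0)$ is
bounded and that $x(t)$ is rigid, uniformly in $t$. The exponents $C$ are
absolute constants, and $\alpha_0>0$ is a sufficiently small absolute constant.

Let $p_k$ be the orthonormal polynomials of $\rho$, so that
$\sum r^kp_k(x)=(1-rx+r^2)^{-1}$. From this generating function one checks that
\begin{equation}\label{eig}
\int\frac{p_k(y)-p_k(x)-p_k'(x)(y-x)}{(y-x)^2}\rho(y)\,dy-\frac x2p_k'(x)
=-\frac k2p_k(x).
\end{equation}
We only use $k\le K$, where $2\le K\le N^{4\alpha_0}$, and we cut $p_k$ off
smoothly outside $|x|\le2+K^{-2}$. With overwhelming probability this does not
change the vector $p_k(x)=(p_k(x_i))_i$. After the cutoff, $p_k$ and its first
three derivatives are $O(K^C)$ on $\bbR$.

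\hd{Lemma 4} {\it If $0\le t-s\le\theta$ and $1/N\le\theta\le1$, then
\[
\bigl|U(s,t)p_k(x(s))-e^{-k(t-s)/2}p_k(x(t))\bigr|_\infty\prec K^C\sqrt{\theta/N}.
\]}

\hd{Proof} Let $w(t)$ be the vector to be estimated, and put
$v(t,x)=e^{-k(t-s)/2}p_k(x)$. We write $v_i,v_i',v_i''$ for the values at $x_i$.
By It\^o's formula
\[
dw_i=\Bigl[(\B w)_i+(\B v)_i-v_i'b_i-\partial_tv_i-\frac{v_i''}{\beta N}\Bigr]dt
-\sqrt{\frac2{\beta N}}\,v_i'\,dB_i .
\]
The expression $(\B v)_i+v_i'b_i$ is the left side of \eqref{eig} for $v$, with
$\rho$ replaced by $N^{-1}\sum_{j\ne i}\delta_{x_j}$. By rigidity it equals
$\partial_tv_i+O_\prec(K^C/N)$. So the drift is
$(\B w)_i-2v_i'b_i+O_\prec(K^C/N)$.

To handle the singular term $b_i$, let $h_1<\dots<h_N$ be the zeros of
$\psi_N$. They satisfy the Stieltjes relations $b_i(h)=0$, and also
$|h_i-\gamma_i|\le Cd_i$ and $h_{i+1}-h_i\ge cd_i$ (see [DKMVZ]). Hence
$|h_i-h_j|\ge c|i-j|^{2/3}\max(d_i,d_j)$, and
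\[
e_{ij}:=\frac{x_i-x_j}{h_i-h_j}-1\prec|i-j|^{-2/3},\qquad
\sum_{j\ne i}e_{ij}^2\prec1 .
\]
Subtracting $b_i(h)$ we get
\[
b_i(x)=-\frac1N\sum_{j\ne i}\frac{e_{ij}}{x_i-x_j}-\frac{x_i-h_i}2 .
\]
Write $2v_i'=(v_i'+v_j')+(v_i'-v_j')$. The drift of $w_i$ takes the form
$(\B w)_i+\sum_jf_{ij}+O_\prec(K^CN^{-1/2})$, where
\[
f_{ij}=\frac{(v_i'+v_j')e_{ij}}{N(x_i-x_j)}=-f_{ji},\qquad
\sum_{j\ne i}\frac{f_{ij}^2}{c_{ij}}\prec\frac{K^C}N .
\]
For even $p$, completing the square gives
\begin{align*}
\sum_iw_i^{p-1}\Bigl((\B w)_i+\sum_jf_{ij}\Bigr)
&=\sum_{i<j}(w_i^{p-1}-w_j^{p-1})\bigl(f_{ij}-c_{ij}(w_i-w_j)\bigr)\\
&\le C_p\sum_iw_i^{p-2}\sum_{j\ne i}\frac{f_{ij}^2}{c_{ij}} .
\end{align*}
All the remaining terms have polynomially bounded moments, and $w$ is bounded.
By It\^o's formula and H\"older's inequality, $y(t)=N^{-1}\bbE\sum_iw_i^p$
satisfies
\[
y'\prec K^C\bigl(N^{-1}y^{1-2/p}+N^{-1/2}y^{1-1/p}\bigr),\qquad y(s)=0 .
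\]
Therefore $y^{1/p}\prec K^C\sqrt{\theta/N}$. Since $p$ is arbitrary, the lemma
follows.\done

\hd{Lemma 5} {\it Let $N^{-\alpha_0}\le T\le N^{-\alpha}$, where $\alpha>0$ is
fixed, and let $K=T^{-4}$. Simultaneously for all vectors $u$,
\[
U(s,s+T)u=\sum_{k\le K}a_kp_k(x(s+T))+w,
\]
where $|a_k|\prec T^{-C}|u|$ and $|w|_\infty\prec T^{-C}N^{-1/2}|u|$.}

\hd{Proof} Put $r=1-T^2$. For $|x|,|y|\le2+K^{-2}$ the kernel
\[
Q(x,y)=\sum_{k\ge0}r^kp_k(x)p_k(y)
=\frac{1-r^2}{(1-r)^2((1+r)^2-rxy)+r^2(x-y)^2}
\]
satisfies $0\le Q\le3T^2/(x-y)^2$ and $\int Q(x,y)\rho(y)\,dy=1$. The terms
with $k>K$ contribute less than any power of $1/N$. Let $\Pi_\tau$ be the
matrix with entries $N^{-1}\sum_{k\le K}r^kp_k(x_i(\tau))p_k(x_j(\tau))$. Its
row sums are $1+O_\prec(K^C/N)$. By the Cauchy--Schwarz inequality, with
overwhelming probability
\begin{equation}\label{jack}
|u-\Pi_\tau u|\le3T\,{\cal E}(u)^{1/2}+N^{-1/2}|u|\qquad\text{for all }u .
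\end{equation}

Divide $[s,s+T]$ by points $t_0<\dots<t_L$ into $L=\lceil4/\alpha\rceil$ equal
parts. Write $U(t_j,t_{j+1})=P_j+P_j'$, where
\[
P_j=\frac LT\int_{t_j}^{t_{j+1}}U(\tau,t_{j+1})\,\Pi_\tau\,U(t_j,\tau)\,d\tau .
\]
By \eqref{en} the time integral of the energy is at most $|u|^2$. So
\eqref{jack} shows that the operator norm of $P_j'$ is $O_\prec(\sqrt T)$. Now
\[
U(s,s+T)=\sum_{j<L}U(t_{j+1},s+T)P_jP_{j-1}'\cdots P_0'+P_{L-1}'\cdots P_0' .
\]
The last term has operator norm $O_\prec(N^{-2})$ and is absorbed in $w$. Each
of the other terms, applied to $u$, is an average over $\tau$ of the vectors
\[
\sum_{k\le K}a_k(\tau)\,U(\tau,s+T)p_k(x(\tau)),\qquad|a_k(\tau)|\prec K^C|u| .
\]
It remains to apply Lemma 4 and to integrate over $\tau$.\done

\hd{Proof of Theorem 4} Discarding an event of negligible probability, we may
assume that the initial data below are bounded. Let $x^1$ be the spectrum of
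$M$ and $x^0$ that of an independent copy of $G$. Solve \eqref{dbm} with the
same Brownian motions and with $x^\nu(0)=\nu x^1+(1-\nu)x^0$, $0\le\nu<1$.

We first show that $x^\nu(t)$ is rigid. It is distributed as the spectrum of
$({\rm diag}\,x^\nu(0))_t$. Let $l=\lceil N^\epsilon\rceil$. With overwhelming
probability $x_i^\nu(0)\le x^0_{i+l}$ for all $i\le N-l$. Then
${\rm diag}\,x^\nu(0)$ is bounded from above by a cyclic permutation of
${\rm diag}\,x^0$ plus a matrix of rank at most $l$. Add the same Gaussian
matrix to both sides. By the minimax principle, the $i$-th eigenvalue on the
left is at most the $(i+l)$-th point of a spectrum distributed as that of $G$.
For $i>N-l$ we use Weyl's inequality and $|x^1-x^0|_\infty\prec N^{-2/3}$
instead. The lower bounds are symmetric, and $\epsilon$ is arbitrary.

By the maximum principle $x^\nu(t)$ is Lipschitz in $\nu$. It therefore extends
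to $\nu=1$, where it has the law of the spectrum of $M_t$, and
\[
N\bigl(x^1(t)-x^0(t)\bigr)=e^{-t/2}\int_0^1U^\nu(0,t)u\,d\nu,\qquad u=N(x^1-x^0).
\]
Rigidity gives $|u|^2\prec N\sum d_i^2\le C$. It is thus enough to bound
$\nabla U^\nu(0,t)u$ for a fixed $\nu$, where
$(\nabla w)_i=\rho(\gamma_i)(w_{i+1}-w_i)$. Note that
$|\nabla w|_\infty\le|w|_\infty$ and $|\nabla p_k(x)|_\infty\prec K^C/N$.

Write $t=T+\theta$, where $\theta=N^{-\alpha_1}$ and
$\delta<\alpha_1\le\alpha_0$. Decompose $U(0,T)u$ by Lemma 5. On $[T,t]$ apply
Lemma 4 to the polynomial part and Lemma 5 to the remainder. The result is
\[
|\nabla U(0,t)u|_\infty\prec T^{-C}\sqrt{\theta/N}+(T\theta)^{-C}N^{-1}.
\]
Choose first $\alpha_1$, and then $\delta$, sufficiently small. The right side
is then at most $N^{-1/2-c}$.\done

\hd{Corollary 2} {\it There is $c>0$ such that for $t=N^{-\delta}$, every $a>0$,
every Wigner matrix $H$ and every $a$-sparse $A$, the processes $Z$ of $H_t+A$
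and of $G$ can be coupled to within $O_\prec(N^{-c})$ in the supremum norm.}

\hd{Proof} We have $H_t+A=(H+e^{t/2}A)_t$, and $H+e^{t/2}A$ is regular by Lemma
1. In the coupling of Theorem 4, the two values of $\eta(s)$ differ by at most
the number of $g_i(G)$ within $N^{-1/2-c/2}$ of $s$. This number is bounded by
\eqref{win}.\done

\section{The Comparison Theorem}

The usual comparison argument [TV] bounds the derivatives of a statistic in a
matrix entry by their absolute values. We shall instead bound the derivatives
of its expectation by the expectation itself, taken at nearby matrices. This is
the reason for the perturbation $A$ in \eqref{hyp}. The interpolation of laws,
and the idea of a comparison estimate that improves itself, come from Knowles
and Yin [KY].

We first need a bound on derivatives of high order. Gaussian noise of size
$\sigma$ makes any expectation smooth in an entry on the scale $\sigma$. For a
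function of boundedly many eigenvalues the scale is $N$ times larger.

\hd{Lemma 6} {\it Let $X$ be a standard Gaussian vector in $\H$, let $M$ be
independent of $X$, and let $N^{-2}\le\sigma\le N^{-1}$. Suppose that
$M+\sigma X$ is regular. Let $f$ be a Borel function of boundedly many ordered
eigenvalues, with $|f|\le1$. Then for each fixed $k$ and each basis matrix
$E=E_e$
\[
\frac{d^k}{ds^k}\,\bbE f(M+\sigma X+sE)\Big|_{s=0}\prec(N\sigma)^{-k}.
\]}

\hd{Proof} The derivative equals $\sigma^{-k}\bbE[f\cdot{\rm He}_k(\tr XE)]$,
where ${\rm He}_k$ is a Hermite polynomial. Fix $\epsilon>0$ and put
$\ell_i=N^\epsilon d_i$. By this formula and rigidity, we may assume that $f$
vanishes unless each eigenvalue $\lambda_i$ on which it depends lies in the
window $|\lambda-\gamma_i|<\ell_i$. By approximation in $L^2$ we may also
assume that $f$ is a smooth function of these eigenvalues.

Let $\chi_i$ be a smooth bump on the scale $\ell_i$ that equals one on the
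$i$-th window, and put $\chi=1-\prod(1-\chi_i)$. Then $\chi$ is a sum of
boundedly many functions, each supported in some interval
$|\lambda-\gamma_i|\le2\ell_i$ and with $j$-th derivative $O(\ell_i^{-j})$. Put
\[
M(s)=M+\sigma X+sE,\qquad V=\chi(M(s))\,E\,\chi(M(s)).
\]
If $u$ is an eigenvector of $M(s)$ with eigenvalue in a window, then
$\langle u,Vu\rangle=\langle u,Eu\rangle$. So the derivatives of $f$ in the
directions $E$ and $V$ agree almost everywhere.

We now integrate by parts in the direction $V$, as in the Malliavin calculus.
Let ${\bf D}$ be the gradient in $X$ and ${\bf D}^*$ its adjoint with respect
to the Gaussian measure. By induction on $k$,
\begin{equation}\label{ibp}
\frac{d^k}{ds^k}\bbE f=\bbE[fW_k],\qquad W_0=1,\quad
W_{k+1}=\partial_sW_k+{\bf D}^*(\sigma^{-1}W_kV).
\end{equation}
We claim that at $s=0$, for fixed $j$ and $l$,
\begin{equation}\label{V}
\|{\bf D}^j\partial_s^lV\|_{HS}\prec N^{-1+2\epsilon},
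\end{equation}
where the Hilbert--Schmidt norm is taken over all indices of the tensor.

Represent each summand of $\chi(M(s))$ by the Helffer--Sj\"ostrand formula,
with an almost analytic extension of high order. It becomes an integral of the
resolvent $\G(z)$ over the box $|{\rm Re}\,z-\gamma_i|\le2\ell_i$,
$|{\rm Im}\,z|\le\ell_i$. The weight is $O(\ell_i^{-1}y^{-L})$, where
$y=\ell_i/|{\rm Im}\,z|$ and $L$ is as large as we please. In this box
regularity and \eqref{sum} give
\[
\|\G(z)\|_{HS}\prec\frac y{d_i},\qquad
\|\G(z){\bf e}_a\|\prec\frac y{\sqrt N\,d_i},\qquad|\G_{ab}(z)|\prec y .
\]
A derivative of $\G(z)E\G(z')$ is a sum of boundedly many words in the
resolvents, the matrix $E$, and $j$ free matrix slots. Each slot carries a
factor $\sigma$. The slots cut a word into $j+1$ segments. Inserting matrix
units into the slots, one sees that the norm of the word is at most $\sigma^j$
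times the product of the Hilbert--Schmidt norms of the segments.

Recall that $E$ has at most two non-zero entries. Up to powers of $y$ and $y'$,
the segment that contains the original $E$ has norm $O_\prec(1/(Nd_id_{i'}))$,
and each of the others has norm $O_\prec(N)$. The integration over $z$ and $z'$
contributes $\ell_i\ell_{i'}$. Since $N\sigma\le1$, we get \eqref{V}. The same
representation gives a deterministic polynomial bound, so \eqref{V} holds in
every $L^p$.

Meyer's inequality ([Nu], Proposition 1.5.7) states that ${\bf D}^*$ is bounded
from the Gaussian Sobolev space of vector fields with $j+1$ derivatives in
$L^p$ to that of functions with $j$ derivatives in $L^p$, $1<p<\infty$. The
derivatives are measured in Hilbert--Schmidt norms, and the constant does not
depend on the dimension. We apply it conditionally on $M$. Together with
H\"older's inequality, \eqref{ibp} and \eqref{V}, it shows by induction that
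all Sobolev norms of $\partial_s^lW_k$ are
$O_\prec((N^{2\epsilon}/(N\sigma))^k)$. Since $\epsilon$ is arbitrary, the
lemma follows.\done

\hd{Proof of Theorem 2} Say that $\Psi$ is $O(D)$ at time $t$ if \eqref{hyp}
holds at that time for all $H$ and $A$. Since $H$ and $A$ may depend on $N$,
such a bound is automatically uniform over any family with common constants in
Definitions 1 and 3. For $N^{-2+\epsilon}\le t\le1$ put
\[
\omega=\min(1,\sqrt{Nt}),\qquad w=N^{-a}\omega,\qquad\tau=N^{-a}w^4 .
\]
We shall prove the following.
\begin{quote}
$(*)$ If $\Psi$ is $O(D)$ at time $t+\tau$ and $O(D')$ at time $t$, then it is
$O(D+N^{-a}D')$ at time $t$.
\end{quote}
This implies the theorem. Indeed, start with $D'=N^C$ and apply $(*)$ a bounded
number of times. The bound $O(D)$ then passes from time $t+\tau$ to time $t$.
We have $\tau\ge N^{\epsilon/2}t$ for $t\le1/N$, and $\tau\ge N^{-\delta}$ for
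$t\ge1/N$. So boundedly many steps $t\mapsto t+\tau$ lead from
$N^{-2+\epsilon}$ to a time beyond $N^{-\delta}$. There the bound holds by
hypothesis, because $H_t$ is itself a Wigner matrix and $(H_t)_{t'}$ has the
law of $H_{t+t'}$.

To prove $(*)$, let $m_3$ be the third moment of $\mu$. Let $\nu$ be the
two-point law with mean zero, variance one and third moment
$m_3(e^{3\tau/2}-1+\tau)/\tau=O(1)$. Let $\tilde H$ be the Wigner matrix with
the off-diagonal law $(1-\tau)\mu+\tau\nu$ and the same diagonal law as $H$.
Put $H'=\tilde H_\tau$. Each moment of a coordinate $\xi_e$ of $H'$ differs
from that of $H$ by $O(\tau)$. The first three moments agree off the diagonal,
and the first moments agree on it. By assumption $\bbE\Psi(H_t'+A)=O(D)$.

Denote by $\mu_e$ and $\mu_e'$ the laws of $\xi_e$ in $H$ and $H'$. Let
$H^\theta$ be the Wigner matrix with the laws $(1-\theta)\mu_e+\theta\mu_e'$.
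Put $\phi_e(s)=\bbE\Psi(H_t^\theta+A+sE_e)$. Let $\phi_e^0(s)$ be the same
expectation with the coordinate $\xi_e$ of $H^\theta$ set to zero. With
$b=e^{-t/2}\sqrt{2/(\beta N)}$ we have $\phi_e(s)=\bbE\phi_e^0(s+b\xi_e)$ and
\begin{equation}\label{theta}
\frac d{d\theta}\bbE\Psi(H_t^\theta+A)=\sum_e\int\phi_e^0(bx)\,(\mu_e'-\mu_e)(dx).
\end{equation}

For $|s|\le w$ all these matrices are regular by Lemma 1. They contain an
independent Gaussian part $\sigma X$ with $N\sigma\asymp\omega$. By Lemma 6 the
$k$-th derivatives of $\phi_e$ and $\phi_e^0$ on $[-w,w]$ are
$O(N^C\omega^{-k})$, with $C$ independent of $k$. Put
$\varepsilon_k=N^{C-ak}$. Since $A+sE_e$ is $a$-sparse, $\phi_e=O(D')$ on
$[-w,w]$. So its Taylor polynomial of degree $k-1$ is $O(D'+\varepsilon_k)$
there. All norms on the polynomials of a fixed degree are equivalent, whence
\begin{equation}\label{der}
\phi_e^{(j)}(0)=O\bigl(w^{-j}(D'+\varepsilon_k)\bigr),\qquad j<k .
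\end{equation}

Next, $b/w\le N^{-a}$, so $|b\xi_e|\le w$ with overwhelming probability. The
complementary event is negligible, since each derivative of $\phi_e^0$ is
polynomially bounded on $\bbR$. Taylor's formula gives
\[
b^j\phi_e^{(j)}(0)=\sum_{0\le l<k-j}\frac{\bbE\xi_e^l}{l!}\,
b^{j+l}(\phi_e^0)^{(j+l)}(0)+O(\varepsilon_k).
\]
This system is triangular with unit diagonal. Inverting it and using
\eqref{der}, we get
\[
b^j(\phi_e^0)^{(j)}(0)=O\bigl((b/w)^jD'+\varepsilon_k\bigr),\qquad j<k .
\]
Now expand $\phi_e^0$ in \eqref{theta} and use the relations between the
moments. The right side is at most a constant times
\[
N^2\tau(b/w)^4D'+N\tau(b/w)^2D'+N^2\varepsilon_k=O(N^{-a}D'+N^2\varepsilon_k).
\]
Choose $k$ so that $N^2\varepsilon_k\le D$ and integrate over $\theta$. This
proves $(*)$.\done

\hd{Corollary 3} {\it Let $H$ be a Wigner matrix and $t=N^{-2+\epsilon}$,
$0<\epsilon<1$. Then $H_t$ satisfies \eqref{mom} and \eqref{win}, with
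exponents independent of $\epsilon$. Its process $Z$ converges in law to
$\zeta_\beta$ uniformly on $[0,\infty]$, and $\zeta_\beta$ has continuous
paths.}

\hd{Proof} Apply Theorem 2 to $\Psi=Z(J)^p$, $p$ even, with
$D=(F(J)^c+N^{-c})^p$. Apply it also to the product $Z(s_1)\cdots Z(s_k)$ minus
its expectation for $G$, with $D=N^{-c}$. These are statistics of bounded
order, and for small $c$ the hypothesis follows from Theorem 3 and Corollary 2.
The interval $J$ may depend on $N$, so the resulting bound is uniform in $J$.
We obtain \eqref{mom}, hence \eqref{win}, and the convergence of the
finite-dimensional distributions.

Regard $Z$ as a function of $v=F(s)\in[0,1]$, and let $\tilde Z$ be its linear
interpolation between the points $j/N$. By \eqref{mom},
$\|\tilde Z(v)-\tilde Z(v')\|_p\le C_p|v-v'|^c$ for all $p$. So $\tilde Z$ is
tight in $C[0,1]$ by Kolmogorov's criterion. By \eqref{mom} and the
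monotonicity of $\eta$, $\sup|Z-\tilde Z|\prec N^{-c}+N^{-1/2}$.\done

\section{Removal of the Gaussian Component and the Functional Central Limit
Theorem}

The remaining Gaussian component moves each spacing by slightly more than
$N^{-1/2}$. It would change $\eta(s)$ by more than $\sqrt N$ if, for example,
the spacings of $H$ were concentrated on a lattice of a comparable step. We
rule this out by showing that the randomness of $H$ itself smooths the spacings
on that scale. The role of the next lemma is the same as that of the
non-lattice condition in Esseen's refinement of the Central Limit Theorem. Its
proof compares entropy with a small ball probability, as in [RV] and [NTV]. We
denote by $\hat\mu$ the characteristic function of $\mu$.

\hd{Lemma 7} {\it Let $\alpha=1/50$ and $\epsilon_0=\alpha/2000$. Let $H$ be a
Wigner matrix with orthonormal eigenvectors $u_k$. With overwhelming
probability
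\begin{equation}\label{nl}
\sum_{e\ \text{\rm off-diagonal}}\bigl(1-|\hat\mu(\tr TE_e)|\bigr)\ge N^{2-\alpha}
\end{equation}
simultaneously for all $T=N\sum_kz_ku_ku_k^*$ such that the $z_k$ are real, at
most eight of them are non-zero, and
$N^{-\epsilon_0}\le\max|z_k|\le N^{\epsilon_0}$.}

\hd{Proof} We work on the event that $\|H\|\le3$ and all coordinates of the
$u_k$ are at most $N^{-1/2+\epsilon_0/2}$. Let $\xi,\xi'$ be independent with
the law $\mu$. Then
\[
1-|\hat\mu(\theta)|^2\ge8\,\bbE\,\dist\bigl(\theta(\xi-\xi')/2\pi,\bbZ\bigr)^2,
\]
and $c\le|\xi-\xi'|\le1/c$ with probability at least $c$. Suppose that
\eqref{nl} fails. We can then fix a value of $\xi-\xi'$ in this range for which
the sum of the squared distances is $O(N^{2-\alpha})$. So, after multiplying
$T$ by a factor of order one, we find a matrix $Q$ with Gaussian integer
entries such that $\|T-Q\|_{HS}^2\le CN^{2-\alpha}$.

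Call a column $T_b$ good if $\|T_b-Q_b\|\le N^{1/2-\alpha/4}$. There are
$O(N^{1-\alpha/2})$ other columns. Choose $k$ with the largest $|z_k|$, so that
$\|T\|=N|z_k|$ and
\[
u_k=\frac1{Nz_k}\sum_bu_k(b)\,T_b .
\]
The columns that are not good contribute a vector of norm
$O(N^{\epsilon_0-\alpha/4})$. The good columns span a space of dimension at
most eight. Choose among them a basis $T_{b_l}$ of maximal volume. By Cramer's
rule every good column is a combination of the $T_{b_l}$ with coefficients of
modulus at most one. So the good columns contribute $\sum a_lT_{b_l}$, where
$|a_l|\le CN^{\epsilon_0-1/2}$.

Replace $T_{b_l}$ by $Q_{b_l}$, and round the $a_l$ and $\lambda_k$ with the
precision $N^{-2}$. We get a vector $v$ and a number $\lambda$ such that
$\|u_k-v\|\le\varrho:=N^{-\alpha/5}$ and
\begin{equation}\label{net}
\tfrac12\le\|v\|\le2,\qquad\max_b|v(b)|\le2\varrho,\qquad
\|(H-\lambda)v\|\le7\varrho .
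\end{equation}
Since $\|Q_b\|\le N^{1/2+2\epsilon_0}$, there are at most
$(CN^{2\epsilon_0})^{2N}$ choices for each $Q_{b_l}$. Hence $(v,\lambda)$
belongs to a deterministic set of at most $N^{34\epsilon_0N}$ pairs.

Fix a pair with the first two properties in \eqref{net}. Choose a set $B$ of
$\lceil N/2\rceil$ coordinates that carries at least half of $\|v\|^2$.
Condition on all entries of $H$ except those joining $B$ to its complement. The
variables $\sqrt N\,{\rm Re}((H-\lambda)v)(a)$, $a\notin B$, are then
independent. By the Berry--Esseen theorem each of them lies in
$[-14\varrho,14\varrho]$ with probability $O(\varrho)$. The last property in
\eqref{net} forces at least $N/5$ of them to do so. Its probability is
therefore at most $2^N(C\varrho)^{N/5}\le N^{-\alpha N/30}$. Since
$34\epsilon_0<\alpha/30$, a union bound finishes the proof.\done

\hd{Proof of Theorem 1} Let $c_1$ be the exponent in \eqref{win} provided by
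Corollary 3. Fix $0<\epsilon<\min(c_1,\epsilon_0)/10$ and put
$t=N^{-2+2\epsilon}$. Resample each off-diagonal coordinate of $H$,
independently with probability $q=N^{-2+2\alpha}$, and call the result
$\hat H$. It has the same law as $H$. In view of Corollary 3 and Remark 3, it
is enough to show that with probability tending to one
\begin{equation}\label{goal}
\sup_s\bigl|\eta_{\hat H}(s)-\eta_{\hat H_t}(s)\bigr|\le N^{1/2-\epsilon/2}.
\end{equation}
Below, $X\approx X'$ means $|X-X'|\prec N^{1/2-\epsilon}$. Sums over $i$ are
taken over $I$.

\medskip\noindent a) {\it Linearization.} Put
$\Delta_i=N(\lambda_{i+1}-\lambda_i)$ and $s_i=s/\rho(\gamma_i)$, so that
$\eta(s)=\sum_i1_{\{\Delta_i\le s_i\}}$. Let $W=\hat H-H$ and
$W'=\sqrt{e^t-1}\,G$. Then $\hat H_t=e^{-t/2}(H+W+W')$. In terms of the
eigenvectors $u_i$ of $H$ define
\[
L_i(W)=N\bigl(\langle u_{i+1},Wu_{i+1}\rangle-\langle u_i,Wu_i\rangle\bigr),
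\qquad\tilde\Delta_i=\Delta_i(H)+L_i(W).
\]
The sequence $L_i(W')$ is independent of $(H,W)$. It is centered, Gaussian and
one-dependent, with the standard deviation $\sigma\asymp N^{-1/2+\epsilon}$.

The matrix $W$ has $O_\prec(N^{2\alpha})$ non-zero entries. Hence Lemma 1
applies to $W$ and to $W+W'$ with $\omega=N^{-0.46}$. Call $i$ exceptional if
one of $\Delta_{i-1}(H),\Delta_i(H),\Delta_{i+1}(H)$ is less than $N^{-0.3}$.
The corresponding spacing of $\hat H_t$ is then less than $2N^{-0.3}$. By
\eqref{tail} and \eqref{win}, applied to the set of all indices, there are
$O_\prec(N^{1/2-c_1})$ exceptional $i$. For the other indices \eqref{lin} gives
\begin{equation}\label{good}
\begin{split}
\Delta_i(\hat H)&=\tilde\Delta_i+O_\prec(N^{-0.62}),\\
\Delta_i(\hat H_t)&=\tilde\Delta_i+L_i(W')+O_\prec(N^{-0.62}).
\end{split}
\end{equation}
Since $\rho\le1$, it follows from \eqref{win} that for
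$\sigma\le\ell\le N^{-1/3}$
\begin{equation}\label{cnt}
\#\{i:\ |\tilde\Delta_i-s_i|\le\ell\}\prec N\ell .
\end{equation}
Let $\Phi$ be the standard normal distribution function. We have
\begin{equation}\label{st1}
\eta_{\hat H_t}(s)\approx\sum_i1_{\{\tilde\Delta_i+L_i(W')\le s_i\}}
\approx\sum_i\Phi\Bigl(\frac{s_i-\tilde\Delta_i}\sigma\Bigr).
\end{equation}
The first relation follows from \eqref{good} and \eqref{win}. For the second,
condition on $(H,W)$. Only the indices with
$|\tilde\Delta_i-s_i|\le N^\epsilon\sigma$ matter, and by \eqref{cnt} there are
$O_\prec(N^{1/2+2\epsilon})$ of them. Hoeffding's inequality, applied to even
and odd $i$ separately, bounds the difference by $O_\prec(N^{1/4+\epsilon})$.

\medskip\noindent b) {\it Passage to a finer scale.} Put
$\sigma_0=N^{-1/2-2\epsilon}$ and
\[
f(x)=\Phi(x/\sigma_0)-\Phi(x/\sigma)
=\int\frac{e^{-\sigma_0^2y^2/2}-e^{-\sigma^2y^2/2}}{2\pi iy}\,e^{ixy}\,dy .
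\]
Let $\ell=N^{-1/2+3\epsilon}$. By a smooth cutoff in $y$ we write $f=f_0+f_1$,
where $f_0$ has frequencies $|y|\le2/\ell$ and $f_1$ has frequencies
$|y|\ge1/\ell$. For low frequencies the integrand is $O(\sigma^2|y|)$, and
\[
|f_0(x)|\le C_L(\sigma/\ell)^2(1+|x|/\ell)^{-L}\qquad\text{for every }L .
\]
Put $\theta_i=f_1(s_i-\tilde\Delta_i)$. These variables are bounded, and
\eqref{cnt} gives
\begin{equation}\label{low}
\sum_i|f_0(s_i-\tilde\Delta_i)|\prec\frac{N\sigma^2}\ell\asymp N^{1/2-\epsilon},
\qquad\sum_i|\theta_i|\prec N^{1/2+\epsilon}.
\end{equation}
We claim that
\begin{equation}\label{four}
\bbE\Bigl(\sum_i\theta_i\Bigr)^4\prec N^{1+2\epsilon}.
\end{equation}
The terms of the expansion in which every index occurs at least twice are
controlled by \eqref{low}. Consider a term $\theta_{i_1}\cdots\theta_{i_4}$ in
which some index occurs once. Insert the Fourier integrals, each of which has
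total mass $O(\log N)$. Frequencies above $N^{1/2+3\epsilon}$ are negligible.
For the other frequencies $y_1,\dots,y_4$ write
\[
\sum_{j=1}^4y_jL_{i_j}(W)=\sum_i\Xi_iL_i(W)
=N\sum_k(\Xi_{k-1}-\Xi_k)\langle u_k,Wu_k\rangle,
\]
where $\Xi_i$ is the sum of the $y_j$ with $i_j=i$. At most four of the $\Xi_i$
are non-zero, and one of them is at least $1/\ell$ in modulus. So at most eight
of the differences are non-zero, and the largest is at least $1/(4\ell)$ in
modulus. The last expression therefore equals
\[
\sum_{e\ \text{resampled}}(\hat\xi_e-\xi_e)\,\tr TE_e ,
\]
where the $\hat\xi_e$ are the new coordinates and $T$ is as in Lemma 7, with
$z_k=\sqrt{2/(\beta N)}\,(\Xi_{k-1}-\Xi_k)$. The matrix $T$ is determined by
$H$. On the event of Lemma 7,
\[
\Bigl|\bbE\Bigl(e^{-i\sum_jy_jL_{i_j}(W)}\,\Big|\,H\Bigr)\Bigr|
\le\prod_{e\ \text{off-diagonal}}\bigl(1-q+q|\hat\mu(\tr TE_e)|\bigr)
\le e^{-N^\alpha}.
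\]
All such terms are thus negligible, and \eqref{four} is proved.

\medskip\noindent c) {\it Conclusion.} Let $h=N^{-1/2-\epsilon}$, and let $s$
run over the $O(N^{1/2+2\epsilon})$ points of $h\bbZ$ in $[-1,N^\epsilon]$. By
\eqref{four}, the inequality $|\sum\theta_i|\le N^{1/2-\epsilon}$ fails at a
given point with probability at most $N^{-1+7\epsilon}$. So with probability
tending to one it holds at all of them. On this event \eqref{st1} and
\eqref{low} give, at all points of the grid,
\begin{equation}\label{st2}
\eta_{\hat H_t}(s)\approx\Sigma(s):=
\sum_i\Phi\Bigl(\frac{s_i-\tilde\Delta_i}{\sigma_0}\Bigr).
\end{equation}
A shift of $s$ by $h$ shifts each $s_i$ by at least $N^\epsilon\sigma_0$. By
the first relation in \eqref{good} and the bound on the number of exceptional
indices,
\[
\Sigma(s-h)-O_\prec(N^{1/2-\epsilon})\le\eta_{\hat H}(s)
\le\Sigma(s+h)+O_\prec(N^{1/2-\epsilon}).
\]
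By \eqref{win}, $\eta_{\hat H_t}(s+h)\approx\eta_{\hat H_t}(s-h)$. Together
with \eqref{st2} and the monotonicity of both counting functions, this proves
\eqref{goal} for $s\le N^\epsilon/2$. For larger $s$ both functions equal $n$
with overwhelming probability, since $g_i\prec1$ by rigidity.\done

\end{document}
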